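\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tf}{\tilde f}
\newcommand{\tx}{\tilde x}
\newcommand{\tmu}{\tilde\mu}
\newcommand{\tL}{\tilde L}
\newcommand{\tk}{\tilde\kappa}
\newcommand{\LU}{\textsc{LocalUpdate}}

\title{On the Surrogate Loss of Local Update Methods:\\ A Proof by Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charles and Kone\v{c}n\'y showed that, on quadratic objectives, local update
methods such as FedAvg run SGD on a surrogate loss. They bounded its condition
number, and the distance from its minimizer to the true one, in terms of the
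client learning rate. We give a short, self-contained proof of this result,
with stronger distance bounds. The key step compares the two losses at a pair
of mirror-image points, and uses no matrix inverses or perturbation estimates.
The same step shortens the analysis of FedAvg with decaying learning rates. We
show that the rate originally stated for that setting fails when the number of
local steps is large. We prove it with one correction term, and recover the
original bound, constants included, under an explicit condition.
\end{abstract}

\section{Introduction}

Many algorithms for federated learning and meta-learning share one design.
Clients take several gradient steps on their own data, and a server combines
the results. FedAvg \citep{mcmahan}, Reptile \citep{nichol} and first-order MAML
\citep{finn} are examples. When the clients are heterogeneous, such methods need
not converge to the minimizer of the average loss.

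\citet{ck20}, whose paper we call CK, explained this for quadratic losses.
Their main result says that these methods perform SGD on a \emph{surrogate}
loss, whose conditioning and whose bias are both controlled by the client
learning rate. It is spread over their Sections 3, 5 and 6, and we collect it
as Theorem~\ref{thm:main}. From it they derive a convergence rate for FedAvg.
Most of the work lies in the bias bounds and in the rate, which suggests two
questions.
\begin{itemize}
\item Which property of the surrogate keeps its minimizer near the true one?
\item Must a convergence proof follow that minimizer as the learning rate decays?
\end{itemize}
Our answers are as follows.
\begin{enumerate}
\item It is enough that the two losses are quadratics with a bounded ratio.
One reflection then proves the distance bounds of CK under their hypotheses.
It also removes their dependence on the variance of the client Hessians, and
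replaces the condition number by its square root.
\item The moving minimizer need not be followed. The reflection bounds the
surrogate loss at the true minimizer, and this is what the usual one-step
analysis of SGD requires.
\item The rate in Section 7.2 of CK is false as stated, so it cannot be proved
in full. We give a counterexample and prove a corrected rate. It implies the
stated one for all late enough rounds, and for all rounds if there are at most
$15$ local steps.
\end{enumerate}

\subsection{Related work}

\paragraph{Bias of local update methods}
\citet{malinovsky} and \citet{pathak} showed that FedAvg can have suboptimal
fixed points. CK credit a special case of the surrogate identity to
\citet{fallah}. \citet{ck21} extended the identity to proximal updates and
stated a distance bound for bounded client minimizers, which we discuss in
Section~\ref{sec:examples}. \citet{jwang}, \citet{patel} and \citet{mangold}
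study the bias under other measures of heterogeneity.

The closest recent work is by \citet{mwang}, who finds the exact worst-case
bias for finitely many clients in terms of
$\zeta_*^2=\E_i\norm{\nabla f_i(x^*)}^2$. That proof starts from a matrix
formula for the bias, reduces to a distribution over eigenvalues, and then uses
the Bhatia--Davis inequality and a concavity check. Combined with
$\zeta_*\le L\sigma_c$, it gives a version of our bound \eqref{eq:fedavg} with
the smaller denominator $2\sqrt{\tk}$. We do not reprove its sharp bound in
terms of $\zeta_*$.

\paragraph{Classical tools}
The inequality in Lemma~\ref{lem:reflect} is a form of the Kantorovich--Wielandt
inequality \citep{kantorovich,bauer}, which has long been used in weighted least
squares \citep{golub}. We claim no novelty for the inequality, and we prove it
from scratch. Lemma~\ref{lem:step} follows the standard analysis of SGD in which
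noise is measured at the optimum \citep{gower,li}. The final induction is of the
kind in \citet{bottou}, as it is in CK.

\paragraph{Comparison with the original proof}
CK solve for both minimizers and split their difference into four factors. They
bound these using an inequality of \citet{groves} for expected inverses, a
formula for the difference of two inverses, and Cauchy--Schwarz. This is done
three times, once for each distance theorem. Lemma~\ref{lem:reflect} replaces
all three computations. Their convergence proof also needs a Lipschitz estimate
for the surrogate minimizer and a tuned Young inequality in each round. Ours
needs neither. No result from the literature is used as a black box.

\paragraph{Notation}
We write $\norm{\cdot}$ for the Euclidean and operator norms, $\preceq$ for the
semidefinite order, and $\operatorname{Var}X=\E\norm{X-\E X}^2$.

\section{Preliminaries}

Clients $i$ are drawn from a distribution $\mathcal P$, and client $i$ draws
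examples $z$ from $\mathcal D_i$. Neither distribution need have finite support.
The loss on $z$ is $f(x;z)=\frac12(x-c_z)^\top A_z(x-c_z)$, where $x\in\R^d$ and
$A_z$ is symmetric. As in CK, we assume that $A_i=\E_{z\sim\mathcal D_i}[A_z]$
and $c_i=A_i^{-1}\E_{z\sim\mathcal D_i}[A_zc_z]$ exist, and we drop additive
constants from the expected losses:
\[
f_i(x)=\tfrac12(x-c_i)^\top A_i(x-c_i),\qquad f(x)=\E_i f_i(x).
\]
Thus $\E_{z\sim\mathcal D_i}\nabla f(x;z)=\nabla f_i(x)$.

\begin{assumption}\label{a:curv}
For some $0<\mu\le L$, every client has $\mu I\preceq A_i\preceq LI$.
We put $\kappa=L/\mu$.
\end{assumption}

\begin{assumption}\label{a:het}
The mean $c=\E_i c_i$ exists, and $\E_i\norm{c_i-c}^2\le\sigma_c^2$.
\end{assumption}

The bounds of CK also involve a number $\sigma_A\ge0$ with
$\E_i\norm{A_i-\E_jA_j}^2\le\sigma_A^2$. Our proofs do not use it.

\subsection{\LU{} and its surrogate loss}

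Fix a client learning rate $\gamma\ge0$ and nonnegative weights
$\Theta=(\theta_1,\dots,\theta_K)$ with $\theta_K>0$. Given the server model
$x$, client $i$ sets $y_1=x$ and $y_{k+1}=y_k-\gamma g_k$. Here $g_k$ is the
average of $\nabla f(y_k;z)$ over $B$ fresh independent samples from
$\mathcal D_i$. The client returns
\[
q^i=\sum_{k=1}^K\theta_kg_k .
\]
In each round the server draws $M$ clients independently of the past, averages
their outputs to get $q$, and moves to $x-\eta q$. We only require each of the
$M$ clients to have marginal law $\mathcal P$, so uniform sampling without
replacement is allowed. FedAvg/Reptile is the case $\Theta_{1:K}=(1,\dots,1)$,
and first-order MAML is the case $\Theta_K=(0,\dots,0,1)$.

The surrogate loss is built from a single polynomial:
\begin{gather*}
Q(\lambda)=\sum_{k=1}^K\theta_k(1-\gamma\lambda)^{k-1},\qquad H_i=Q(A_i)A_i,\\
\tf_i(x)=\tfrac12(x-c_i)^\top H_i(x-c_i),\qquad \tf(x)=\E_i\tf_i(x).
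\end{gather*}
Let $x^*$ and $\tx$ be the minimizers of $f$ and $\tf$, and let
$\chi=Q(L)/Q(0)$. For $\Theta_{1:K}$, CK write $\phi_{K,\lambda}(\gamma)$ for
$\lambda Q(\lambda)$. It equals $(1-(1-\gamma\lambda)^K)/\gamma$ if $\gamma>0$,
and $K\lambda$ if $\gamma=0$.

\begin{theorem}[Charles and Kone\v{c}n\'y]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] For all $i$, $x$, $\gamma$ and $\Theta$, we have
$\E q^i=\nabla\tf_i(x)=Q(A_i)\nabla f_i(x)$.
\end{enumerate}
Suppose in addition that Assumptions \ref{a:curv} and \ref{a:het} hold and that
$\gamma<1/L$.
\begin{enumerate}
\item[(b)] If $\Theta=\Theta_{1:K}$, or if $\Theta=\Theta_K$ and
$\gamma<1/(KL)$, then $\tf$ is $\mu Q(\mu)$-strongly convex and $LQ(L)$-smooth.
\item[(c)] For every $\Theta$,
\[
\norm{\tx-x^*}\le\sigma_c\Bigl(1+\frac{\sigma_A}{\mu}\Bigr)\,
\kappa\,\frac{1-\chi}{\chi}.
\]
\item[(d)] For $\Theta=\Theta_{1:K}$,
\[
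\norm{\tx-x^*}\le\sigma_c\Bigl(1+\frac{\sigma_A}{\mu}\Bigr)
\frac{KL-\phi_{K,L}(\gamma)}{\phi_{K,\mu}(\gamma)}.
\]
\end{enumerate}
\end{theorem}

\subsection{Outline}

Sections \ref{sec:sgd}--\ref{sec:distance} contain the whole proof of
Theorem~\ref{thm:main}. Section~\ref{sec:convergence} gives the convergence
rate, and Section~\ref{sec:examples} gives two examples that limit what can be
proved. The remaining proofs are in Appendix~\ref{app:proofs}.

\section{\LU{} as SGD}\label{sec:sgd}

Part (a) holds because $\nabla f_i$ is affine.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Along every run, $\nabla f_i(y_{k+1})=\nabla f_i(y_k)-\gamma A_ig_k$. Each batch
is independent of the current iterate, so inductively $g_k$ is integrable and
$\E g_k=\E\nabla f_i(y_k)$. Taking expectations gives
$\E g_{k+1}=(I-\gamma A_i)\E g_k$. Hence
$\E g_k=(I-\gamma A_i)^{k-1}\nabla f_i(x)$, and summing with weights $\theta_k$
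gives $\E q^i=Q(A_i)\nabla f_i(x)=H_i(x-c_i)=\nabla\tf_i(x)$.
\end{proof}

The recurrence is that of CK. They reach it by inverting $A_i$ to recover the
mean iterate, a step that the first identity above avoids.

\section{Comparing the surrogate and true losses}\label{sec:properties}

From now on, Assumptions \ref{a:curv} and \ref{a:het} hold and $\gamma<1/L$.
Then $Q$ is positive and nonincreasing on $[0,L]$, so
\[
\rho:=Q(L)/Q(\mu)\qquad\text{satisfies}\qquad 0<\chi\le\rho\le1 .
\]
Let $\tmu$ and $\tL$ be the minimum and maximum of $\lambda Q(\lambda)$ on
$[\mu,L]$, and put $\tk=\tL/\tmu$. Since $\tmu\ge\mu Q(L)$ and $\tL\le LQ(\mu)$,
we have $\tk\le\kappa/\rho$.

The matrix $H_i$ is obtained from $A_i$ by multiplying each eigenvalue $\lambda$
by $Q(\lambda)$, which lies between $\rho Q(\mu)$ and $Q(\mu)$. Therefore
\begin{equation}\label{eq:sandwich}
\tmu I\preceq H_i\preceq\tL I
\qquad\text{and}\qquad
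\rho\,Q(\mu)f\le\tf\le Q(\mu)f\quad\text{on }\R^d.
\end{equation}
Evaluating $\tf$ at the mean $c$ bounds its minimum:
\begin{equation}\label{eq:min}
\tf(\tx)\le\tf(c)\le\tfrac12\tL\sigma_c^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
In the two cases, the derivative of $\lambda Q(\lambda)$ is
$K(1-\gamma\lambda)^{K-1}$ and $(1-\gamma\lambda)^{K-2}(1-K\gamma\lambda)$
respectively. Both are positive on $[\mu,L]$. So $\tmu=\mu Q(\mu)$ and
$\tL=LQ(L)$, and \eqref{eq:sandwich} applies.
\end{proof}

In both of these cases $\tk=\rho\kappa$, so $\rho$ measures the gain in
conditioning. We show next that it also controls the bias.

\section{Bounding the distance between minima by reflection}\label{sec:distance}

A quadratic takes equal values at any two points that are mirror images through
its minimizer. A function comparable to it must take comparable values at those
two points. If that function is also quadratic, this restricts where its own
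minimizer can lie.

\begin{lemma}[Reflection]\label{lem:reflect}
Let $g$ and $h$ be strictly convex quadratic functions with minimizers $u$ and
$v$. If $\rho g\le h\le g$ on $\R^d$ for some $0<\rho\le1$, then
\[
h(u)-h(v)\le\frac{(1-\rho)^2}{4\rho}\,h(v).
\]
\end{lemma}

\begin{proof}
If $\rho=1$ then $g=h$, so assume $\rho<1$. Put $\Delta=h(u)-h(v)$ and
$p_s=v+s(u-v)$. Since $h$ is minimized at $p_0$, we have
$h(p_s)=h(v)+s^2\Delta$. Since $g$ is minimized at $p_1$, we have
$g(p_s)=g(p_{2-s})$. Therefore
\[
\rho\,h(p_s)\le\rho\,g(p_s)=\rho\,g(p_{2-s})\le h(p_{2-s}).
\]
Take $s=2/(1-\rho)$, so that $2-s=-\rho s$. The inequality becomes
$\rho h(v)+\rho s^2\Delta\le h(v)+\rho^2s^2\Delta$. Rearranging and dividing by
$1-\rho$ gives $\rho s^2\Delta\le h(v)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c) and (d)]
By \eqref{eq:sandwich}, the lemma applies to $g=Q(\mu)f$ and $h=\tf$. Together
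with strong convexity and \eqref{eq:min}, it gives
\begin{equation}\label{eq:key}
\norm{\tx-x^*}^2\le\frac{2}{\tmu}\bigl(\tf(x^*)-\tf(\tx)\bigr)
\le\sigma_c^2\,\tk\,\frac{(1-\rho)^2}{4\rho}.
\end{equation}
For every $\Theta$ we have $\tk\le\kappa/\rho$ and $\rho\ge\chi$, so
\[
\norm{\tx-x^*}\le\frac{\sigma_c\sqrt\kappa}{2}\cdot\frac{1-\chi}{\chi}.
\]
This implies (c). For $\Theta_{1:K}$ we have $\tk=\rho\kappa$, so
\begin{equation}\label{eq:fedavg}
\norm{\tx-x^*}\le\frac{\sigma_c\sqrt\kappa}{2}\,(1-\rho)
=\sigma_c\,\frac{\kappa-\tk}{2\sqrt\kappa}.
\end{equation}
This implies (d). Indeed, $\phi_{K,L}(\gamma)=KL\chi$ and
$\phi_{K,\mu}(\gamma)\le K\mu$, so the last fraction in (d) is at least
$\kappa(1-\chi)\ge\kappa(1-\rho)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. Inequality
\eqref{eq:fedavg} puts the trade-off identified by CK in a simple form.
\begin{center}
\textbf{The bias of FedAvg is at most $\sigma_c/(2\sqrt\kappa)$ times the
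reduction $\kappa-\tk$\\ in the condition number.}
\end{center}

CK have a third distance theorem, which compares two client learning rates. We
do not need it for convergence, but it follows from the same lemma.

\begin{theorem}\label{thm:two}
Let $\Theta=\Theta_{1:K}$ and $0\le\gamma_1\le\gamma_2<1/L$. Mark the quantities
belonging to $\gamma_j$ with a subscript $j$, and put $r=\tL_2/\tL_1$. Then
\[
\norm{\tx_1-\tx_2}\le\sigma_c\sqrt{\tk_1\tk_2}\;\frac{1-r}{1+r}.
\]
\end{theorem}

In this notation the bound of CK is $\sigma_c\,\tk_1(1+\tk_2)(1-r)$, which is
at least as large.

\section{Convergence of FedAvg with decaying learning rates}\label{sec:convergence}

We now take $\Theta=\Theta_{1:K}$ and add the noise assumption of CK.

\begin{assumption}\label{a:noise}
For every $x$ and $i$, the vector $\nabla f(x;z)$ with $z\sim\mathcal D_i$ has
variance at most $G^2$.
\end{assumption}

We measure the progress of one round towards an arbitrary point $y$.

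\begin{lemma}\label{lem:step}
If $0<\eta\le1/\tL$, then a round started at $x$ satisfies, for every $y$,
\[
\E\norm{x-\eta q-y}^2\le(1-\eta\tmu)\norm{x-y}^2
+2\eta\bigl(\tf(y)-\tf(\tx)\bigr)
+\eta^2\Bigl(\tL^2\sigma_c^2+\frac{KG^2}{MB}\Bigr).
\]
\end{lemma}

The term $\tL^2\sigma_c^2$ accounts for the random choice of clients, which the
variance lemma in Section 7.1 of CK leaves out. For $y=x^*$, the middle term is
the gap already bounded in \eqref{eq:key}. We can therefore keep the same target
$x^*$ in every round, even though the surrogate changes.

\begin{theorem}[Decaying client and server learning rates]\label{thm:rate}
Suppose Assumptions \ref{a:curv}--\ref{a:noise} hold. Let $b=3\kappa^2$ and
$0<a\le1$. Start from $x_1$, and in round $t$ use
\[
\gamma_t=\min\Bigl\{\frac{a}{L(b+t)},\frac{\ln2}{K\mu}\Bigr\},\qquad
\eta_t=\frac{3}{\tmu_t(b+t)},\qquad \tmu_t=\phi_{K,\mu}(\gamma_t).
\]
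Let $\tx_1$ minimize the first surrogate, and put
\[
\nu=\max\Bigl\{\frac{18G^2}{\mu^2KMB},\,(b+1)\norm{x_1-\tx_1}^2\Bigr\}.
\]
Then for all $t\ge1$,
\[
\E\norm{x_t-x^*}^2\le\frac{2\nu+5\sigma_c^2\kappa^2}{b+t}
+\frac{\sigma_c^2\kappa\,a^2(K-1)^2}{5(b+t)^2}.
\]
\end{theorem}

\paragraph{Comparison with the stated rate}
CK use this schedule with $a=1$, and claim for all $K$ and $t$ that
\begin{equation}\label{eq:claimed}
\E\norm{x_t-x^*}^2\le\frac{2\nu+16\sigma_c^2\kappa^2}{b+t}.
\end{equation}
Theorem~\ref{thm:rate} gives \eqref{eq:claimed} whenever
$a^2(K-1)^2\le55\kappa(b+t)$. For $a=1$ this covers every $K$ once $t$ is large
enough. Since $b+t\ge4$, it also covers every $t$ when $K\le15$, including the
value $K=10$ in the experiments of their Section 8. For $a=1/K$, the bound
\eqref{eq:claimed} holds for all $K$ and $t$. The first example below shows
that some such qualification is necessary.

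\section{Two clients show the limits of these bounds}\label{sec:examples}

Both examples use $\Theta_{1:K}$ and two equally likely clients with one data
point each, so $G=0$.

\paragraph{The uncorrected rate fails}
Let $d=1$, $(A_1,c_1)=(1,-1)$ and $(A_2,c_2)=(2,1)$. Then $\mu=1$, $L=2$,
$\sigma_c=1$, $b=12$ and $x^*=1/3$. Take $a=1$, an even $K>24$, and
$T=K/2-12$. For all $t\le T$ we have $\gamma_t=(\ln2)/K$, so these rounds share
one surrogate. Its minimizer is
\[
\tx_1=\frac{w_2-w_1}{w_2+w_1},\qquad
w_j=1-\Bigl(1-\frac{j\ln2}{K}\Bigr)^K .
\]
Start at $x_1=\tx_1$, so that $\nu=0$. By Theorem~\ref{thm:main}(a), the mean
update is an affine map fixing $\tx_1$, so $\E x_T=\tx_1$. As $K\to\infty$, we
have $w_1\to1/2$ and $w_2\to3/4$, and hence
\[
\E|x_T-x^*|^2\ge|\tx_1-x^*|^2\longrightarrow
\Bigl(\frac15-\frac13\Bigr)^2=\frac4{225}.
\]
The right side of \eqref{eq:claimed} at $t=T$ is $128/K$, which tends to $0$.
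So \eqref{eq:claimed} fails, and would fail with any constant in place of $16$.

The error enters through the last corollary of Section 6 of CK. Its proof
replaces $(1-\gamma_2L)^{k-2}$ by the larger $(1-\gamma_1L)^{k-2}$ in a
subtracted term, and so loses a factor of order $K$.

\paragraph{The distance bound is tight within a factor of two}
Let $d=2$, $c_\pm=\pm(1,0)$ and $\delta=\kappa^{-1/2}$, so that $\sigma_c=1$.
Let $A_\pm$ have eigenvalue $L$ along $(1,\pm\delta)$ and eigenvalue $\mu$ in
the perpendicular direction. Then
\[
\E_iA_i=\frac{\operatorname{diag}(L+\mu\delta^2,\ \mu+L\delta^2)}{1+\delta^2},
\qquad
\E_i[A_ic_i]=\frac{(0,\ (L-\mu)\delta)}{1+\delta^2},
\]
so $x^*=\bigl(0,(\kappa-1)\delta/(1+\kappa\delta^2)\bigr)$. The matrices $H_\pm$
have the same eigenvectors, with eigenvalues $\tL$ and $\tmu$. Thus $\tx$ is
given by the same formula with $\tk$ in place of $\kappa$ and $\delta$
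unchanged. Subtracting,
\[
\norm{\tx-x^*}=\frac{\kappa-\tk}{2\sqrt\kappa}\cdot\frac{\kappa+1}{\kappa+\tk}.
\]
This is at least half of \eqref{eq:fedavg}, for all $\mu$, $L$, $K$ and
$\gamma<1/L$.

If $K\ge2$, $L$ and $\gamma>0$ are fixed and $\mu\to0$, then
$\tk/\kappa\to\chi<1$ and the distance tends to infinity. Section 4.3 of
\citet{ck21} states a bound that never exceeds $8\max_i\norm{c_i}$. That bound
therefore cannot hold in general for $d\ge2$, and does not provide another
route to Theorem~\ref{thm:main}.

\section{Open questions}

The second example leaves a gap of at most two in the worst-case bias for given
$\sigma_c$, and we do not know the exact value. It would also be useful to know
whether an approximate reflection gives comparable bounds for losses that are
close to quadratic, where an exact surrogate need not exist.

\appendix

\section{Proof of remaining results}\label{app:proofs}

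\subsection{Results from Section \ref{sec:distance}}

\subsubsection{Theorem \ref{thm:two}}

\begin{proof}
Both $\phi_{K,\lambda}(\gamma)$ and
\[
\frac{\partial}{\partial\lambda}\ln\phi_{K,\lambda}(\gamma)
=\frac{K}{\lambda\sum_{j=0}^{K-1}(1-\gamma\lambda)^{-j}}
\]
are nonincreasing in $\gamma$. So on $[\mu,L]$ the ratio
$\phi_{K,\lambda}(\gamma_2)/\phi_{K,\lambda}(\gamma_1)$ is at most $1$ and is
nonincreasing in $\lambda$. Its value at $L$ is $r$, and hence
$r\tf_1\le\tf_2\le\tf_1$.

Put $\Delta=\tf_2(\tx_1)-\tf_2(\tx_2)$. Lemma~\ref{lem:reflect} gives
$4r\Delta\le(1-r)^2\tf_2(\tx_2)$. Adding $(1-r)^2\Delta$ to both sides gives
\[
(1+r)^2\Delta\le(1-r)^2\tf_2(\tx_1).
\]
On the left, $\Delta\ge\frac12\tmu_2\norm{\tx_1-\tx_2}^2$. On the right,
\eqref{eq:sandwich} and \eqref{eq:min} give
$\tf_2(\tx_1)\le(\tL_2/\tmu_1)\tf_1(\tx_1)\le\frac12\tL_2\tk_1\sigma_c^2$.
\end{proof}

\subsection{Results from Section \ref{sec:convergence}}

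\subsubsection{Lemma \ref{lem:step}}

\begin{proof}
Fix a client $i$. Put $S_k=g_1+\dots+g_k$, with $S_0=0$, and
$\xi_k=g_k-\nabla f_i(y_k)$. Since $y_k=x-\gamma S_{k-1}$,
\[
S_k=(I-\gamma A_i)S_{k-1}+\nabla f_i(x)+\xi_k .
\]
Given the earlier batches, $\xi_k$ has mean zero and variance at most $G^2/B$.
As $\norm{I-\gamma A_i}\le1$, we get
$\operatorname{Var}S_k\le\operatorname{Var}S_{k-1}+G^2/B$. Hence $q^i=S_K$ has
variance at most $KG^2/B$.

Given the sampled clients, their outputs are independent, with means
$\nabla\tf_i(x)$. Convexity of $\norm{\cdot}^2$ and $H_i^2\preceq\tL H_i$
therefore give
\[
\E\norm q^2\le\E_i\norm{\nabla\tf_i(x)}^2+\frac{KG^2}{MB}
\le2\tL\tf(x)+\frac{KG^2}{MB}.
\]
Also $\E q=\nabla\tf(x)$, so strong convexity gives
\[
2\langle\E q,x-y\rangle\ge2\tf(x)-2\tf(y)+\tmu\norm{x-y}^2 .
\]
Expanding the square, we obtain
\[
\E\norm{x-\eta q-y}^2\le(1-\eta\tmu)\norm{x-y}^2+2\eta\tf(y)
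-2\eta(1-\eta\tL)\tf(x)+\eta^2\frac{KG^2}{MB}.
\]
Since $\eta\tL\le1$, we may replace $\tf(x)$ by $\tf(\tx)$. Finally,
$2\eta^2\tL\tf(\tx)\le\eta^2\tL^2\sigma_c^2$ by \eqref{eq:min}.
\end{proof}

\subsubsection{Theorem \ref{thm:rate}}

\begin{proof}
Mark the quantities belonging to $\gamma_t$ with a subscript $t$, and write
\[
s=b+t\ge4,\quad e_t=\E\norm{x_t-x^*}^2,\quad
U=2\nu+5\sigma_c^2\kappa^2,\quad D=\tfrac15\sigma_c^2\kappa a^2(K-1)^2 .
\]
We must show that $e_t\le U/s+D/s^2$. We have $\gamma_t<1/L$ and
$\eta_t\tL_t=3\tk_t/s\le3\kappa/s\le1$, so Lemma~\ref{lem:step} applies in every
round. We bound its last two terms for $y=x^*$.

\emph{Bias.} Bernoulli's inequality gives
$\rho_t\ge\chi_t=\frac1K\sum_{j=0}^{K-1}(1-\gamma_tL)^j\ge1-a(K-1)/(2s)$.
So \eqref{eq:key}, with $\tk_t=\rho_t\kappa$, gives
\begin{equation}\label{eq:bias}
\norm{\tx_t-x^*}^2\le\frac2{\tmu_t}\bigl(\tf_t(x^*)-\tf_t(\tx_t)\bigr)
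\le\frac{\sigma_c^2\kappa a^2(K-1)^2}{16s^2}\le\frac{D}{3s^2}.
\end{equation}

\emph{Noise.} By concavity, $1-e^{-w}\ge w/(2\ln2)\ge w/\sqrt2$ for
$0\le w\le\ln2$. Hence
$\tmu_t\ge(1-e^{-K\gamma_t\mu})/\gamma_t\ge K\mu/\sqrt2$, and
\[
\eta_t^2\Bigl(\tL_t^2\sigma_c^2+\frac{KG^2}{MB}\Bigr)
\le\frac1{s^2}\Bigl(9\sigma_c^2\kappa^2+\frac{18G^2}{\mu^2KMB}\Bigr)
\le\frac{2U}{s^2}.
\]

\emph{Induction.} Lemma~\ref{lem:step}, applied conditionally on $x_t$, now gives
\[
e_{t+1}\le\Bigl(1-\frac3s\Bigr)e_t+\frac{2U}{s^2}+\frac{D}{s^3}.
\]
For $t=1$, the definition of $\nu$ and \eqref{eq:bias} give
$e_1\le2\norm{x_1-\tx_1}^2+2\norm{\tx_1-x^*}^2\le U/s+D/s^2$.
If the bound holds at $t$, then
\[
e_{t+1}\le U\,\frac{s-1}{s^2}+D\,\frac{s-2}{s^3}
\le\frac{U}{s+1}+\frac{D}{(s+1)^2},
\]
because $(s-1)(s+1)\le s^2$ and $(s-2)(s+1)^2=s^3-3s-2\le s^3$.
\end{proof}

\end{document}
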